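\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title{Sharp Last-Iterate Rates of Smoothed Matrix-Polar Spectral Gradient Flows on Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast the smoothed continuous-time models of the Muon optimizer minimize a convex function. For the momentum-augmented flow, Liu, Chen, Liu, and Xu proved an $\mathcal O(T^{-1/2})$ bound at a time-averaged state. Under the same assumptions, we bound the objective gap at the current state, without any Lipschitz constant of the objective or its gradient. The bound first decays exponentially, with time constant $1/b+R/2+\sqrt{1/b^2+R^2/4}$, where $b$ is the damping and $R$ is the operator-norm radius of the initial sublevel set. It then decays like $\sqrt\epsilon/t$, where $\epsilon$ is the smoothing parameter. Smooth convex examples show that this time constant is the exact worst case over all dimensions and that the second phase is optimal up to an absolute factor. A smoothing schedule that does not depend on the objective removes the second phase. For fixed $\epsilon$, we further prove that every trajectory has finite length and converges to a single minimizer, with gap $o(1/t)$, and we characterize the attainable asymptotic rates by an integral test. The direct flow obeys the same rate bounds with time constant $R$.
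\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{ost} trainable parameters of a neural network come in matrix blocks, and an optimizer can exploit their singular-value structure. To minimize $f:\mathbb R^{m\times n}\to\mathbb R$, the Muon optimizer \cite{muon} iterates, in idealized form,
\[
M_k=\vartheta M_{k-1}+\nabla f(W_k),\qquad
W_{k+1}=W_k-\alpha\operatorname{Polar}(M_k).
\]
Here $\alpha$ is the stepsize, $\vartheta$ is the momentum factor, and $\operatorname{Polar}$ replaces each nonzero singular value by one. Because this map jumps when the rank changes, Liu, Chen, Liu, and Xu \cite{source} replace it by
\[
h_\epsilon(M)=M(M^\top M+\epsilon I)^{-1/2},\qquad\epsilon>0.
\]
They study the direct flow
\begin{equation}
\dot W=-h_\epsilon(\nabla f(W))
\label{eq:direct}
\end{equation}
and the momentum-augmented flow
\begin{equation}
\dot W=-h_\epsilon(M),\qquad \dot M=a\nabla f(W)-bM,\qquad a,b>0.
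\label{eq:momentum}
\end{equation}
They prove that both flows approach the stationary set. For convex coercive $f$, they obtain an $\mathcal O(1/t)$ gap for \eqref{eq:direct} and an $\mathcal O(T^{-1/2})$ gap at the time average of \eqref{eq:momentum} \cite[Theorems 1, 2, 4, and 7]{source}. They also point out that these results give neither convergence to a single point nor a global advantage over the Frobenius-gradient flow.

Faster rates for \eqref{eq:momentum} are known under stronger hypotheses. Mustafi, Mukherjee, and Sriperumbudur \cite{mustafi} use the same smoothing and prove exponential convergence under gradient-dominance and curvature conditions, with an exponent that depends on $\epsilon$. System \eqref{eq:momentum} is also a Hamiltonian descent flow in the sense of Maddison et al.\ \cite{maddison}. They prove exponential convergence when the kinetic energy dominates a multiple of the centered convex conjugate of $f$. For fixed $\epsilon$, this condition requires quadratic growth of $f$ at its minimizer. In discrete time, related results include star-convex complexity bounds \cite{kovalev}, last-iterate stationarity \cite{litan}, local linear rates \cite{beretti}, and nonconvergence on convex Lipschitz functions \cite{parshakova}.

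Our upper bound starts from the Lyapunov function of \cite{maddison}, which adds a position--momentum product to the energy. We combine it with a two-norm inequality for the smoothed feedback and with a time weight that passes from exponential to quadratic growth. For the lower bound, we prescribe a trajectory and recover the objective by convex interpolation, as in performance estimation \cite{taylor,azagra}. As in the classical chain constructions \cite{nesterov}, the coordinates become active one after another.

Convergence to a single minimizer is classical for the heavy ball with friction \cite{alvarez}. Finite length is more delicate. It holds for convex gradient flows in finite dimension because their orbits are self-contracted \cite{manselli,dddl}, and Siegel and Wojtowytsch \cite{siegel} used this fact to describe the decay curves of those flows. For damped second-order systems, the usual tool is a Kurdyka--\L ojasiewicz inequality \cite{begout}, and Ryu \cite{ryu} showed that the critical Nesterov flow can have infinite length on a convex function. We sample the momentum trajectory at stopping times so that the samples are nearly self-contracted, and then adapt the width argument of \cite{ddd}.

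Our contributions are the following.
\begin{itemize}
\item First, we prove a last-iterate bound for both flows (Theorem~\ref{thm:upper}). For \eqref{eq:momentum}, the gap stays below $\eta$ after time
\[
\left(\frac1b+\frac R2+\sqrt{\frac1{b^2}+\frac{R^2}4}\right)\log\frac{e\Delta}{\eta}
+\frac{18\,b\sqrt\epsilon\,R_F^2}{a\,\eta}.
\]
Here $\Delta$ bounds the initial energy, and $R$ and $R_F$ are the operator-norm and Frobenius radii of the corresponding sublevel set.
\item Second, we prove matching lower bounds (Theorem~\ref{thm:lower}). The coefficient of the logarithm is exact, and the second term is optimal up to its numerical factor. These two theorems form our main result.
\item Third, we show that the schedule $\epsilon(t)=\epsilon_0e^{-bt}$ retains the exponential rate for all time (Proposition~\ref{prop:schedule}). This addresses, for convex objectives, the question in \cite{source} of how to vary $\epsilon$.
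\item Finally, for fixed $\epsilon$ we prove finite length, convergence to one minimizer, and an exact test for the asymptotic rate (Theorems~\ref{thm:length} and~\ref{thm:asymptotic}).
\end{itemize}

Section~\ref{sec:feedback} collects inequalities for the feedback, and Section~\ref{sec:flows} fixes the setting. Section~\ref{sec:rates} contains the upper and lower bounds. Section~\ref{sec:long} treats long-time behavior. All proofs are in the appendices.

\textit{Notation.}
Let $d=\min\{m,n\}$ and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. The Frobenius, operator, and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$, and $\|\cdot\|_*$. Distances, diameters, and lengths refer to the Frobenius norm. The Euclidean norm of a vector is $|\cdot|$.

\section{Inequalities for the Smoothed Feedback Law}
\label{sec:feedback}

Since $h_\epsilon(M)=h_1(M/\sqrt\epsilon)$, it suffices to study $h=h_1$. For a matrix $Z$ with singular values $\sigma_1,\dots,\sigma_d$, define
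\[
\Phi(Z)=\sum_{i=1}^d\Bigl(\sqrt{1+\sigma_i^2}-1\Bigr),\qquad
\Psi(Z)=\sum_{i=1}^d\Bigl(1-\frac1{\sqrt{1+\sigma_i^2}}\Bigr).
\]
Both functions are nonnegative, and
\[
\nabla\Phi=h,\qquad \langle Z,h(Z)\rangle=\Phi(Z)+\Psi(Z),\qquad \Phi(Z)\le\|Z\|_*.
\]

\begin{lemma}
\label{lem:feedback}
The following hold for all $Z,X\in\mathbb R^{m\times n}$.

\noindent\textup{(i)} $\langle Z,X\rangle\le\|X\|_2\,\Phi(Z)+\|X\|_F\sqrt{2\Psi(Z)}$.

\noindent\textup{(ii)} If $\|X\|_2\le1$, then $\langle Z,X\rangle\le\Phi(Z)+\|X\|_F^2$.

\noindent\textup{(iii)} $\|Z\|_F^2\le\Phi(Z)^2+2\Phi(Z)$. If $\|Z\|_F\le1$, then $\|Z\|_F^2\le4\Phi(Z)$.

\noindent\textup{(iv)} $\|h(Z)\|_F\le\min\{\sqrt d,\|Z\|_F\}$ and $\|h(Z)-Z\|_F\le\frac12\|Z\|_F^3$.
\end{lemma}

Appendix~\ref{app:feedback} contains the proof. Part (i) takes the place of the sector bound in \cite{source}. It pairs the large singular values of $Z$ with the operator norm of $X$, with constant one, and pairs the remainder with the Frobenius norm.

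\section{Smoothed Spectral Gradient Flows}
\label{sec:flows}

We work under the hypotheses of the convex results in \cite{source}.

\begin{assumption}
\label{ass:smooth}
The objective $f$ is differentiable and has a locally Lipschitz gradient.
\end{assumption}

\begin{assumption}
\label{ass:convex}
The objective $f$ is convex and coercive.
\end{assumption}

Let $f_*=\min f$, let $\mathcal W^*$ be the set of minimizers, and write $E(t)=f(W(t))-f_*$. To state results for both flows at once, we adopt the convention
\[
a=b=1,\qquad M_0=0\qquad\text{for the direct flow}.
\]
In both cases, set $\beta=a/\sqrt\epsilon$. Along a trajectory, $\Phi$ and $\Psi$ stand for $\Phi(Z(t))$ and $\Psi(Z(t))$, with $Z$ defined as follows.

\subsection{Direct Flow}

With $Z=\beta\nabla f(W)$, system \eqref{eq:direct} gives
\begin{equation}
\dot W=-h(Z),\qquad \beta\dot E=-(\Phi+\Psi).
\label{eq:direct_diss}
\end{equation}

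\subsection{Momentum-Augmented Flow}

With $Z=M/\sqrt\epsilon$ and the energy $H=\beta E+\Phi$, system \eqref{eq:momentum} gives
\begin{equation}
\dot W=-h(Z),\qquad \dot Z=\beta\nabla f(W)-bZ,\qquad \dot H=-b(\Phi+\Psi).
\label{eq:mom_diss}
\end{equation}

\subsection{Initial Sublevel Set}

Both vector fields are locally Lipschitz and dissipate a coercive energy, so solutions are unique and global. For the initial state $(W_0,M_0)$, put
\[
\Delta=f(W_0)-f_*+\frac2a\|M_0\|_*,\qquad
\mathcal L_0=\{W:f(W)-f_*\le\Delta\}.
\]
We exclude the equilibrium case $\Delta=0$. By \eqref{eq:direct_diss} and \eqref{eq:mom_diss}, $W(t)$ remains in the compact set $\mathcal L_0$. Fix $W^*\in\mathcal W^*$ and $R,R_F>0$ such that
\begin{equation}
\|W-W^*\|_2\le R,\qquad \|W-W^*\|_F\le R_F\qquad\text{for all }W\in\mathcal L_0.
\label{eq:radii}
\end{equation}
One may always take $R_F=\sqrt d\,R$. None of $\Delta$, $R$, and $R_F$ depends on $\epsilon$.

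\section{Sharp Convergence Rate Results}
\label{sec:rates}

\subsection{Last-Iterate Upper Bound}

Define the exponent
\begin{equation}
\lambda=
\begin{cases}
\dfrac1R&\text{for the direct flow},\\[3mm]
\dfrac1R+\dfrac b2-\sqrt{\dfrac1{R^2}+\dfrac{b^2}4}&\text{for the momentum-augmented flow}.
\end{cases}
\label{eq:lambda}
\end{equation}
In the second case, $\lambda$ is the smaller root of
\begin{equation}
R\lambda^2-(2+bR)\lambda+b=0,
\label{eq:char}
\end{equation}
and it satisfies $\lambda<\min\{1/R,b/2\}$ and $1/\lambda=1/b+R/2+\sqrt{1/b^2+R^2/4}$.

\begin{theorem}[Last-iterate convex rate]
\label{thm:upper}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:convex} hold, and put
\[
\eta_\epsilon=\frac{b\lambda\sqrt\epsilon\,R_F^2}{a},\qquad
\ell(t)=\log\Bigl(1+\sqrt{\eta_\epsilon/\Delta}\;e^{\lambda t/2}\Bigr).
\]
Then each of the flows \eqref{eq:direct} and \eqref{eq:momentum} satisfies
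\begin{equation}
f(W(t))-f_*\le\eta_\epsilon\left(\frac1{\ell(t)^2}+\frac5{2\ell(t)}\right),\qquad t\ge0.
\label{eq:upper}
\end{equation}
In particular, for $0<\eta\le\Delta$, we have $f(W(t))-f_*\le\eta$ whenever
\begin{equation}
t\ge\frac1\lambda\log\frac{e\Delta}\eta+\frac{18\,b\sqrt\epsilon\,R_F^2}{a\,\eta}.
\label{eq:time}
\end{equation}
\end{theorem}

Appendix~\ref{app:upper} contains the proof.

\begin{remark}[Interpretation of the two phases]
As $\epsilon\to0$, the right side of \eqref{eq:upper} tends to $\Delta e^{-\lambda t}$. For fixed $\epsilon$ and $t\to\infty$, it is asymptotic to $5b\sqrt\epsilon R_F^2/(at)$. The gap therefore falls exponentially to a level of order $\sqrt\epsilon$, with no growth condition on $f$. For the direct flow, the coefficient of $1/t$ is proportional to $\sqrt\epsilon$, whereas in \cite[Theorem 4]{source} it is proportional to $\sqrt{K_G^2+\epsilon}$, where $K_G$ bounds the gradient. The proof uses convexity only through $\langle\nabla f(W),W-W^*\rangle\ge f(W)-f_*$, so it also covers star-convex objectives.
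\end{remark}

\subsection{Matching Lower Bounds}

We next show that both phases occur, and that the algebraic form of \eqref{eq:lambda} is a property of the dynamics.

\begin{theorem}[Optimality of both phases]
\label{thm:lower}
Fix either flow, its parameters $a,b$, and $R>0$. Let $\lambda$ be given by \eqref{eq:lambda}. Call an instance a convex coercive function on $\mathbb R^{d\times d}$ with globally Lipschitz gradient, together with an initial state.

\noindent\textup{(i)} For every $T>0$, there are $d$ and $\bar\epsilon>0$ with the following property. For each $\epsilon\in(0,\bar\epsilon]$, some instance with $\Delta\in[\frac12,1]$ satisfies \eqref{eq:radii} with $R_F=\sqrt d\,R$, and
\[
f(W(t))-f_*\ge\tfrac12\,\Delta e^{-\lambda t},\qquad 0\le t\le T.
\]

\noindent\textup{(ii)} For all $d\ge1$, $\epsilon,\eta>0$, and $0<R_F\le\sqrt d\,R$, some instance with $\Delta=4\eta$ satisfies \eqref{eq:radii}, and
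\[
f(W(t))-f_*>\eta,\qquad 0\le t<\frac{b\sqrt\epsilon\,R_F^2}{64\,a\,\eta}.
\]
\end{theorem}

Appendix~\ref{app:lower} contains the proof. On the instances in (i), the two sides of \eqref{eq:upper} differ by a factor of at most $2+o(1)$ as $\epsilon\to0$, uniformly on $[0,T]$. Since $T$ is arbitrary, the coefficient $1/\lambda$ in \eqref{eq:time} cannot be lowered for any pair $(b,R)$.

\begin{remark}[Mechanism and scope of the lower bound]
The trajectory in (i) is diagonal. Its entries wait near $R$ and then move to zero at nearly unit speed, one after another. The objective passes the momentum from each entry to the next, so that almost all of it sits on entries that have only just begun to move. The dimension grows with $T$. We do not claim that $\lambda$ is the optimal exponent in a fixed dimension.
\end{remark}

\subsection{Decaying Smoothing Parameter}

The slow phase is caused by the smoothing. It disappears if $\epsilon$ decays at the damping rate, and the vector field is then still locally Lipschitz.

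\begin{proposition}[Exponential rate for all time]
\label{prop:schedule}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:convex} hold, and run \eqref{eq:momentum} with $\epsilon(t)=\epsilon_0e^{-bt}$, where $\epsilon_0>0$. Then
\[
f(W(t))-f_*\le\Bigl(\Delta+\frac{3d\sqrt{\epsilon_0}}a\Bigr)e^{-\lambda t},\qquad t\ge0.
\]
\end{proposition}

Appendix~\ref{app:schedule} contains the proof. The schedule uses neither $R$ nor any other information about $f$.

\section{Long-Time Behavior for Fixed Smoothing}
\label{sec:long}

\subsection{Finite Length and Point Convergence}

The preceding estimates compare $W(t)$ with one minimizer. To control the whole path, we compare $W(t)$ with its own future. This requires a monotone majorant of the gap. For the direct flow, let $J=\beta E$. For the momentum-augmented flow, let $J$ be the moving average of the energy defined by
\[
\dot J=b(H-J),\qquad J(0)=2H(0)+b\|Z(0)\|_F\diam\mathcal L_0 .
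\]

\begin{lemma}[Momentum as an approximate subgradient]
\label{lem:memory}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:convex}, both flows satisfy $\beta E\le J$ and $\Phi\le-\dot J/b$. Moreover,
\begin{equation}
b\langle Z,W-Y\rangle\ge J+\frac2b\dot J-\beta\bigl(f(Y)-f_*\bigr)
\qquad\text{for all }t\ge0,\ Y\in\mathcal L_0 .
\label{eq:memory}
\end{equation}
For the momentum-augmented flow, $H\le J$ as well.
\end{lemma}

Appendix~\ref{app:memory} contains the proof, which averages past supporting hyperplanes in the manner of an estimate sequence \cite{nesterov}.

\begin{theorem}[Finite length]
\label{thm:length}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:convex}, every solution of \eqref{eq:direct} or \eqref{eq:momentum} has finite length
\[
L_\epsilon=\int_0^\infty\|\dot W(t)\|_F\,dt,
\]
and $W(t)$ converges to a single minimizer. For \eqref{eq:momentum} with a fixed initial state such that $W_0\notin\mathcal W^*$,
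\begin{equation}
\frac1{2b}\le\liminf_{\epsilon\to0}\frac{L_\epsilon}{\log(1/\epsilon)}
\le\limsup_{\epsilon\to0}\frac{L_\epsilon}{\log(1/\epsilon)}\le\frac{\sqrt d}b .
\label{eq:loglaw}
\end{equation}
\end{theorem}

Appendix~\ref{app:length} contains the proof. The minimizers need not be isolated, and no \L ojasiewicz inequality is assumed.

\subsection{Exact Asymptotic Rate}

The instance in Theorem~\ref{thm:lower}(ii) depends on the target accuracy. For a single objective, finite length forces a decay slightly faster than $1/t$. The next result is a counterpart of the gradient-flow characterization in \cite{siegel}.

\begin{theorem}[Integral test for the rate]
\label{thm:asymptotic}
Fix either flow, its parameters, and $m,n$.

\noindent\textup{(i)} Under Assumptions~\ref{ass:smooth} and~\ref{ass:convex}, every solution satisfies
\[
E(t)=o(1/t),\qquad \int_1^\infty\sqrt{E(t)/t}\,dt<\infty .
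\]
The average $\bar W_T=T^{-1}\int_0^TW(t)\,dt$ satisfies $f(\bar W_T)-f_*=\mathcal O(1/T)$.

\noindent\textup{(ii)} Let $\chi:[1,\infty)\to(0,\infty)$ be nonincreasing, with $\int_1^\infty\sqrt{\chi(t)/t}\,dt<\infty$. Then some objective satisfying both assumptions has a solution with $E(t)\ge\chi(t)$ for all large $t$.
\end{theorem}

Appendix~\ref{app:asymptotic} contains the proof. For example, the gap can remain above $1/(t\log^pt)$ for all large $t$ if and only if $p>2$.

\section{Conclusion}

On convex objectives, the smoothed matrix-polar flows converge in two phases. The first is exponential, and its exact worst-case exponent depends only on the damping and on an operator-norm radius. The second has order $\sqrt\epsilon/t$ and, for the momentum-augmented flow, can be removed by letting $\epsilon$ decay. For fixed $\epsilon$, the averaged $\mathcal O(T^{-1/2})$ estimate of \cite{source} improves to a last-iterate $o(1/t)$ estimate, and convergence to the solution set improves to convergence along a path of finite length.

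Two questions are left open. One is the best exponent in a fixed dimension. The other is how much of the exponential phase survives finite stepsizes and stochastic gradients, which the present analysis does not treat.

\begin{thebibliography}{99}
\bibitem{muon} K. Jordan et al., ``Muon: An optimizer for hidden layers in neural networks,'' online note, 2024.
\bibitem{source} J. Liu, S. Chen, J. Liu, and C. Xu, ``A continuous-time analysis of smoothed matrix-polar spectral gradient flows for Muon-type optimization,'' arXiv:2608.01911, 2026.
\bibitem{mustafi} A. Mustafi, S. Mukherjee, and B. K. Sriperumbudur, ``Move on Muon: A Hamiltonian probability gradient flow perspective of Muon optimizer,'' arXiv:2605.23871, 2026.
\bibitem{maddison} C. J. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, and A. Doucet, ``Hamiltonian descent methods,'' arXiv:1809.05042, 2018.
\bibitem{kovalev} D. Kovalev, ``Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization,'' arXiv:2503.12645, 2025.
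\bibitem{litan} P. Li and V. Y. F. Tan, ``Last-iterate stationarity of Muon with finitely many Newton--Schulz iterations,'' arXiv:2610.34158, 2026.
\bibitem{beretti} T. Beretti, S. Dereich, T. Do, and A. Jentzen, ``Optimal higher order convergence rates for the MUON optimizer,'' arXiv:2611.15825, 2026.
\bibitem{parshakova} T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, and R. M. Gower, ``Muon does not converge on convex Lipschitz functions,'' arXiv:2605.08980, 2026.
\bibitem{taylor} A. B. Taylor, J. M. Hendrickx, and F. Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol. 161, 2017.
\bibitem{azagra} D. Azagra, E. Le Gruyer, and C. Mudarra, ``Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces,'' \emph{J. Funct. Anal.}, vol. 274, 2018.
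\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{alvarez} F. Alvarez, ``On the minimizing property of a second order dissipative system in Hilbert spaces,'' \emph{SIAM J. Control Optim.}, vol. 38, 2000.
\bibitem{manselli} P. Manselli and C. Pucci, ``Maximum length of steepest descent curves for quasi-convex functions,'' \emph{Geom. Dedicata}, vol. 38, 1991.
\bibitem{dddl} A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, ``Rectifiability of self-contracted curves in the Euclidean space and applications,'' \emph{J. Geom. Anal.}, vol. 25, 2015.
\bibitem{siegel} J. W. Siegel and S. Wojtowytsch, ``A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces,'' arXiv:2310.17610, 2023.
\bibitem{begout} P. B\'egout, J. Bolte, and M. A. Jendoubi, ``On damped second-order gradient systems,'' \emph{J. Differential Equations}, vol. 259, 2015.
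\bibitem{ryu} E. K. Ryu, ``Nesterov flow may travel infinitely long to converge to a minimizer,'' arXiv:2604.06651, 2026.
\bibitem{ddd} A. Daniilidis, R. Deville, and E. Durand-Cartagena, ``Metric and geometric relaxations of self-contracted curves,'' arXiv:1802.09637, 2018.
\end{thebibliography}

\appendices

\section{Proof of the Feedback Inequalities}
\label{app:feedback}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:feedback}]
Take a singular value decomposition $Z=\sum_i\sigma_iu_iv_i^\top$, and put $s_i=\sqrt{1+\sigma_i^2}$ and $x_i=u_i^\top Xv_i$. Then
\[
\langle Z,X\rangle=\sum_i\sigma_ix_i,\qquad |x_i|\le\|X\|_2,\qquad \sum_ix_i^2\le\|X\|_F^2 .
\]
Write $\sigma_i=(s_i-1)+c_i$. Expanding the square gives
\[
c_i^2=2(s_i-1)(s_i-\sigma_i)=\frac{2(s_i-1)}{s_i+\sigma_i}\le2\Bigl(1-\frac1{s_i}\Bigr).
\]
Applying Cauchy--Schwarz to $\sum_ic_ix_i$ proves (i).

If $|x_i|\le1$, Cauchy--Schwarz also gives $\sigma_ix_i+\sqrt{1-x_i^2}\le s_i$. Hence $\sigma_ix_i\le s_i-1+x_i^2$, which proves (ii).

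Part (iii) follows from $\sigma_i^2=(s_i-1)^2+2(s_i-1)=(s_i-1)(s_i+1)$. Part (iv) follows from $h(Z)=\sum_i(\sigma_i/s_i)u_iv_i^\top$ and $0\le1-1/s_i\le\sigma_i^2/2$.
\end{IEEEproof}

\section{Proofs of the Upper Bounds}

Throughout this appendix, $X=W-W^*$ and $P=\langle Z,X\rangle$. Lemma~\ref{lem:feedback}(i) and \eqref{eq:radii} give
\begin{equation}
P\le R\,\Phi+R_F\sqrt{2\Psi}.
\label{eq:P}
\end{equation}

\subsection{Fixed Smoothing}
\label{app:upper}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: the time weight.}
Let $p=\ell^2$ and $v=1-e^{-\ell}$. Then
\[
0<v\le\min\{1,\ell\},\qquad \dot\ell=\frac{\lambda v}2,\qquad
\dot p=\lambda\ell v\le\lambda p,\qquad
\frac{\dot p^2}p=\lambda^2v^2\le2\lambda\dot\ell .
\]
Put $y=\lambda p-\dot p=\lambda\ell(\ell-v)$. Since $\ell=-\log(1-v)\ge v+v^2/2$,
\begin{equation}
0\le\dot y=\frac{\lambda^2}2\bigl[v(\ell-v)+\ell v^2\bigr]\le\frac32\lambda y .
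\label{eq:y}
\end{equation}
The function $\dot p$ is increasing, and $\ddot p=\lambda\dot p-\dot y$. Thus $0\le\ddot p\le\lambda\dot p$. We also have $p(0)\le\eta_\epsilon/\Delta$ and $\beta\eta_\epsilon=b\lambda R_F^2$.

\emph{Step 2: the direct flow.}
Convexity gives $\beta E\le P$. By \eqref{eq:direct_diss}, \eqref{eq:P}, and $R\dot p\le p$,
\[
\frac d{dt}(p\beta E)\le\dot pP-p(\Phi+\Psi)
\le\dot pR_F\sqrt{2\Psi}-p\Psi
\le\frac{\dot p^2R_F^2}{2p}\le\beta\eta_\epsilon\dot\ell .
\]
Integrating gives $\ell^2E\le\eta_\epsilon(1+\ell)$, which implies \eqref{eq:upper}.

\emph{Step 3: the momentum-augmented flow.}
By \eqref{eq:mom_diss} and convexity,
\[
\dot P=\beta\langle\nabla f(W),X\rangle-bP-\Phi-\Psi\ge H-bP-2\Phi-\Psi .
\]
Therefore $\mathcal E=pH-\dot pP$ satisfies
\begin{equation}
\dot{\mathcal E}\le-(bp-2\dot p)\Phi-(bp-\dot p)\Psi+(b\dot p-\ddot p)P .
\label{eq:lyap}
\end{equation}
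Since $\lambda<b/2$, Step 1 gives $0\le b\dot p-\ddot p\le b\dot p$ and $bp-\dot p\ge bp/2$. Let $\lambda_+$ be the larger root of \eqref{eq:char}. It satisfies $\lambda_+>b>2\lambda$, so \eqref{eq:y} yields
\[
bp-2\dot p-R(b\dot p-\ddot p)
=R\bigl[\ddot p-(\lambda+\lambda_+)\dot p+\lambda\lambda_+p\bigr]
=R(\lambda_+y-\dot y)\ge0 .
\]
When \eqref{eq:P} is inserted into \eqref{eq:lyap}, the coefficient of $\Phi$ is therefore nonpositive. It follows that
\[
\dot{\mathcal E}\le b\dot pR_F\sqrt{2\Psi}-\frac{bp}2\Psi
\le\frac{b\dot p^2R_F^2}p\le2\beta\eta_\epsilon\dot\ell .
\]
Because $\lambda R<1$, the initial value satisfies
\[
\mathcal E(0)\le p(0)\bigl(H(0)+\|Z(0)\|_*\bigr)\le p(0)\beta\Delta\le\beta\eta_\epsilon .
\]
Hence $\mathcal E\le\beta\eta_\epsilon(1+2\ell)$.

The matrix $(\dot p/p)X$ has operator norm at most one, so Lemma~\ref{lem:feedback}(ii) gives $\dot pP\le p\Phi+\dot p^2R_F^2/p$. Using $v^2\le\ell$ and $\lambda<b/2$, we obtain
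\[
p\beta E\le\mathcal E+\lambda^2v^2R_F^2\le\beta\eta_\epsilon\bigl(1+2\ell+\tfrac12\ell\bigr).
\]
This is \eqref{eq:upper}.

\emph{Step 4: the time bound.}
Let $q=\eta_\epsilon/\eta$ and $\ell_*=\sqrt q+\frac52q$. If $\ell\ge\ell_*$, then
\[
\frac E\eta\le\frac q{\ell^2}+\frac{5q}{2\ell}\le\frac{\ell_*}{\ell}\le1 .
\]
Since $e^{\ell_*}-1\le\ell_*e^{\ell_*}$, the inequality $\ell(t)\ge\ell_*$ holds as soon as
\[
\lambda t\ge\log(\Delta/\eta)+2\log\bigl(1+\tfrac52\sqrt q\bigr)+2\ell_* .
\]
The last two terms sum to at most $7\sqrt q+5q\le1+18q$. This proves \eqref{eq:time}.
\end{IEEEproof}

\subsection{Decaying Smoothing}
\label{app:schedule}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:schedule}]
Now $\beta(t)=ae^{bt/2}/\sqrt{\epsilon_0}$, and $Z=M/\sqrt{\epsilon(t)}$ solves $\dot Z=\beta\nabla f(W)-\frac b2Z$. The function $V=E+\Phi/\beta$ satisfies
\[
\beta\dot V=-b\Phi-\tfrac b2\Psi\le0 .
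\]
Thus $W(t)\in\mathcal L_0$. The linear equation for $M$ then keeps $M$ bounded, so the solution is global.

Put $Q=P/\beta=\langle M,X\rangle/a$. Convexity gives $\dot Q\ge V-bQ-(2\Phi+\Psi)/\beta$. Equation \eqref{eq:char} can be written as $\lambda(b-\lambda)R=b-2\lambda$. For $U=V-\lambda Q$, inequality \eqref{eq:P} with $R_F=\sqrt d\,R$ therefore gives
\[
\dot U+\lambda U\le\frac{b-2\lambda}\beta\Bigl(\frac PR-\Phi-\frac\Psi2\Bigr)
\le\frac{b-2\lambda}\beta\Bigl(\sqrt{2d\Psi}-\frac\Psi2\Bigr)
\le\frac{(b-2\lambda)d}\beta .
\]
Since $U(0)\le\Delta$ and $\lambda<b/2$, integration yields $e^{\lambda t}U(t)\le\Delta+2d/\beta(0)$. Lemma~\ref{lem:feedback}(ii), applied to $\lambda X$, gives $E\le U+d/\beta$. The claim follows because $1/\beta(t)\le e^{-\lambda t}/\beta(0)$.
\end{IEEEproof}

\section{Proofs of the Lower Bounds}
\label{app:lower}

We use the following extension theorem \cite{azagra}; the finite case is in \cite{taylor}. Let $(x_i,\varphi_i,g_i)\in\mathbb R^d\times\mathbb R\times\mathbb R^d$ be any family such that, for some $c>0$ and all indices $i,j$,
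\begin{equation}
\varphi_i-\varphi_j-\langle g_j,x_i-x_j\rangle\ge c\,|g_i-g_j|^2 .
\label{eq:interp}
\end{equation}
Then there is a convex $\varphi:\mathbb R^d\to\mathbb R$ with globally Lipschitz gradient such that $\varphi(x_i)=\varphi_i$ and $\nabla\varphi(x_i)=g_i$ for all $i$.

\subsection{Exponential Phase}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}(i)]
\emph{Step 1: the target decay.}
Let $0<r<R$. For the direct flow, put $F(t)=e^{-t/r}$ and $K=0$. For the momentum-augmented flow, let $\lambda_1<\lambda_2$ be the roots of \eqref{eq:char} with $r$ in place of $R$, and put
\[
F(t)=\theta e^{-\lambda_1t}+(1-\theta)e^{-\lambda_2t},\qquad
\theta=\frac12+\frac{br}{2\sqrt{4+b^2r^2}}\in\Bigl(\frac12,1\Bigr),\qquad
K=F+r\dot F .
\]
Then $r\ddot F+(2+br)\dot F+bF=0$ and $\dot F(0)=-1/r$. Equivalently,
\begin{equation}
\dot K+bK=-\dot F,\qquad K(0)=0 .
\label{eq:K}
\end{equation}
In both cases, with $\gamma=-\dot F$, we have
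\[
F(0)=1,\qquad \gamma>0,\qquad \ddot F>0,\qquad K\ge0,\qquad F=r\gamma+K .
\]
Fix $r$ close enough to $R$, and then $\zeta>0$ small enough, that
\begin{equation}
F(t)-4\zeta>\tfrac12e^{-\lambda t},\qquad 0\le t\le T .
\label{eq:zeta}
\end{equation}

\emph{Step 2: a traveling profile.}
Take $0<\delta<r/4$ with $r+2\delta<R$. Let $\psi\ge0$ be smooth, even, supported in $[-\delta,\delta]$, and of integral one. Let $w$ be the convolution of $\psi$ with $u\mapsto\min\{r+2\delta,\max\{r-u,0\}\}$, and let $\omega=\psi*w$. Both functions take values in $[0,r+2\delta]$ and have derivatives in $[-1,0]$. Moreover,
\[
w(u)=r-u\ \text{on }[-\delta,r-\delta],\qquad
\omega(u)=r-u\ \text{on }[0,r-2\delta],\qquad
\omega=0\ \text{on }[r+2\delta,\infty).
\]
Define
\[
\Gamma(s,t)=\gamma(t)\,\omega(s-t)-K(t)\,\omega'(s-t).
\]
Since $\omega(0)=r$, $\omega'(0)=-1$, and $\omega''(0)=0$,
\begin{equation}
\Gamma(t,t)=F(t),\qquad (\partial_s\Gamma)(t,t)=\dot F(t).
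\label{eq:diagonal}
\end{equation}
We claim that, if $\delta$ is small enough, there is $\mu>0$ such that
\begin{equation}
F(s)-\Gamma(s,t)\ge\mu(s-t)^2,\qquad s,t\in[0,T].
\label{eq:margin}
\end{equation}
Let $\mu_0=\frac12\min_{[0,T]}\ddot F$, which does not depend on $\delta$. There are three cases.
\begin{itemize}
\item If $s-t\le r-2\delta$, then $\omega(s-t)\le r-(s-t)$. Hence $\Gamma(s,t)\le F(t)+\dot F(t)(s-t)$, and the left side of \eqref{eq:margin} is at least $\mu_0(s-t)^2$.
\item If $|s-t-r|\le2\delta$, then $\omega(s-t)\le2\delta\le r-(s-t)+4\delta$. The left side is at least $\mu_0(s-t)^2-4\delta\gamma(0)$. Since $s-t\ge r/2$, this exceeds $\frac12\mu_0(s-t)^2$ for small $\delta$.
\item If $s-t\ge r+2\delta$, the left side equals $F(s)\ge F(T)>0$.
\end{itemize}
This proves the claim. Fix such a $\delta$.

\emph{Step 3: finitely many coordinates.}
For $C^1$ curves $x,g:[0,T]\to\mathbb R^d$, define $F_{x,g}(t)=1+\int_0^t\langle g,\dot x\rangle\,du$ and
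\begin{equation}
B_{x,g}(s,t)=F_{x,g}(s)-F_{x,g}(t)-\langle g(t),x(s)-x(t)\rangle
=\int_t^s\!\!\int_t^u\langle\dot g(v),\dot x(u)\rangle\,dv\,du .
\label{eq:B}
\end{equation}
Call $(x,g)$ admissible if, on $[0,T]$,
\[
|F_{x,g}-F|<\zeta,\qquad |\langle g,x\rangle-F|<\zeta,\qquad
\max_j|x_j|<R,\qquad \inf_{s\ne t}\frac{B_{x,g}(s,t)}{(s-t)^2}>0 .
\]
By the double integral in \eqref{eq:B}, the admissible pairs form an open subset of $C^1\times C^1$.

For an integer $k\ge1$, index the coordinates by the integers $j$ with $j/k\in[-\delta,T+\delta]$, and let $d$ be their number. Set $x_j(t)=w(t-j/k)$ and
\[
\begin{aligned}
y_j(t)&=k^{-1}\gamma(t)\psi(t-j/k),& g&=y&&\text{for the direct flow},\\
y_j(t)&=k^{-1}K(t)\psi(t-j/k),& g&=\dot y+by&&\text{for the momentum-augmented flow}.
\end{aligned}
\]
As $k\to\infty$, the Riemann sums $k^{-1}\sum_j\psi(t-j/k)\,w(s-j/k)$ converge to $\omega(s-t)$ uniformly on $[0,T]^2$, together with their derivatives of each order. Using \eqref{eq:K} in the momentum case, we conclude that
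\[
\langle g(t),x(s)\rangle\to\Gamma(s,t)\qquad\text{in }C^2([0,T]^2).
\]
By \eqref{eq:diagonal}, both $F_{x,g}$ and $\langle g,x\rangle$ converge uniformly to $F$. The same identities give
\[
\int_t^s\!\!\int_t^u(\partial_s\partial_t\Gamma)(u,v)\,dv\,du=F(s)-\Gamma(s,t).
\]
Hence \eqref{eq:margin} and \eqref{eq:B} yield $B_{x,g}(s,t)\ge(\mu-o(1))(s-t)^2$, uniformly in $s$ and $t$. Thus $(x,g)$ is admissible for some $k$. Fix this $k$, and with it $d$.

\emph{Step 4: positive smoothing.}
On scalars, $h(z)=z/\sqrt{1+z^2}$. For $\nu\in(0,1)$, define
\[
z_j=h^{-1}\bigl(-(1-\nu)\dot x_j\bigr),\qquad
Z_j=\beta y_j+z_j,\qquad
\tilde x_j(t)=x_j(0)-\int_0^th(Z_j)\,du .
\]
The functions $z_j$ are smooth and do not depend on $\epsilon$. Put $\tilde g_j=Z_j/\beta$ for the direct flow, and $\tilde g_j=(\dot Z_j+bZ_j)/\beta$ for the momentum-augmented flow.

Where $y_j>0$, we have $\dot x_j=-1$ and $1-\nu\le h(Z_j)<1$. Where $y_j=0$, we have $h(Z_j)=-(1-\nu)\dot x_j$. Hence $|\dot{\tilde x}_j-\dot x_j|\le\nu$ for every $\epsilon$. For fixed $\nu$, we also have $\|\tilde g-g\|_{C^1}=\mathcal O(\sqrt\epsilon)$. Choosing first $\nu$ and then $\bar\epsilon$ small makes $(\tilde x,\tilde g)$ admissible for all $\epsilon\le\bar\epsilon$.

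In the momentum case, let $M_0=\sqrt\epsilon\diag(Z_j(0))$. Since $K(0)=0$, this equals $\sqrt\epsilon\diag(z_j(0))$. After decreasing $\bar\epsilon$, we may assume $2\|M_0\|_*/a\le\zeta$.

\emph{Step 5: the objective.}
Write $\tilde F=F_{\tilde x,\tilde g}$. Consider the triples $(\tilde x(t),\tilde F(t),\tilde g(t))$ for $t\in[0,T]$, together with $(0,3\zeta,0)$. For two triples on the curve, \eqref{eq:interp} holds with a uniform $c>0$, because the pair $(\tilde x,\tilde g)$ is admissible and $\tilde g$ is Lipschitz. For the additional triple, the two left sides of \eqref{eq:interp} are
\[
\tilde F(t)-3\zeta>F(T)-4\zeta>0,\qquad
3\zeta-\tilde F(t)+\langle\tilde g(t),\tilde x(t)\rangle>\zeta .
\]
Since $\tilde g$ is bounded, \eqref{eq:interp} holds for the whole family after decreasing $c$. The resulting extension $\varphi$ attains its minimum $3\zeta$ at the origin.

Let $R'=\max_{j,t}|\tilde x_j(t)|<R$ and $\mathcal B=\{W:\|W\|_2\le R'\}$, and define
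\[
f(W)=\varphi\bigl((W_{jj})_j\bigr)+\frac{\dist(W,\mathcal B)^2}{(R-R')^2}.
\]
This function is convex and coercive, has a globally Lipschitz gradient, and is minimized at $W^*=0$. Along $W(t)=\diag(\tilde x(t))$, its gradient is $\diag(\tilde g(t))$. The map $h$ acts entrywise on diagonal matrices. Therefore $W(t)$, together with $M(t)=\sqrt\epsilon\diag(Z_j(t))$ in the momentum case, is the solution of the flow on $[0,T]$.

We have $1-3\zeta\le\Delta\le1$, and \eqref{eq:zeta} at $t=0$ gives $\Delta\ge\frac12$. Every $W\in\mathcal L_0$ satisfies $\dist(W,\mathcal B)\le R-R'$, and hence $\|W\|_2\le R$. Finally, \eqref{eq:zeta} gives
\[
E(t)=\tilde F(t)-3\zeta>F(t)-4\zeta>\tfrac12\Delta e^{-\lambda t},
\]
as required.
\end{IEEEproof}

\subsection{Sublinear Phase}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $\mathcal B=\{W:\|W\|_2\le R/2\}$, and take
\[
f(W)=\frac{16\eta}{R_F^2}\|W\|_F^2+\frac{16\eta}{R^2}\dist(W,\mathcal B)^2,\qquad
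W_0=\frac{R_F}{2\sqrt d}I,\qquad M_0=0 .
\]
Then $\Delta=4\eta$, and \eqref{eq:radii} holds with $W^*=0$. The solution for the first term alone remains a multiple of $I$, with $\|W\|_F\le R_F/2$. It stays in $\mathcal B$, so it is also the solution for $f$.

Along this solution, $\|\nabla f(W)\|_F\le16\eta/R_F$. For either flow, it follows that $\|\dot W\|_F\le\|Z\|_F\le16\beta\eta/(bR_F)$. For $t<bR_F^2/(64\beta\eta)$, we thus have $\|W(t)\|_F>R_F/4$, and so $E(t)>\eta$.
\end{IEEEproof}

\section{Proofs of the Long-Time Results}

\subsection{Approximate Subgradient Inequality}
\label{app:memory}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:memory}]
For the direct flow, the claims follow from \eqref{eq:direct_diss} and convexity. For the momentum-augmented flow, fix $Y\in\mathcal L_0$ and set
\[
\Xi=b\langle Z,W-Y\rangle+\beta\bigl(f(Y)-f_*\bigr)-2H+J .
\]
The choice of $J(0)$ gives $\Xi(0)\ge0$. By \eqref{eq:mom_diss},
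\[
\dot\Xi+b\,\Xi=b\beta\bigl[f(Y)-f(W)-\langle\nabla f(W),Y-W\rangle\bigr]+b\Psi\ge0 .
\]
Hence $\Xi\ge0$ at all times. This is \eqref{eq:memory}, because $2H-J=J+2\dot J/b$. The function $J$ does not depend on $Y$, so at time $t$ we may take $Y=W(t)$. This gives $\Phi\le J-H=-\dot J/b$, and therefore $\beta E\le H\le J$.
\end{IEEEproof}

\subsection{Nearly Self-Contracted Sequences}

The cone and width estimates in the next proof follow \cite{manselli,ddd}. An induction reduces our hypothesis, which allows an error at every step, to the condition used in \cite{ddd}.

\begin{lemma}
\label{lem:sequence}
For each $N\ge1$, there are $\theta_N,C_N>0$ with the following property. If $x_0,\dots,x_k\in\mathbb R^N$ satisfy
\[
|x_{i+1}-x_l|\le|x_i-x_l|+\theta_N|x_{i+1}-x_i|,\qquad 0\le i<l\le k,
\]
then $\sum_{i<k}|x_{i+1}-x_i|\le C_N|x_k-x_0|$.
\end{lemma}

\begin{IEEEproof}
Let $\alpha=1/(2N+2)$, and let $\mathcal N$ be a finite $(\sqrt\alpha/2)$-net of the unit sphere. Put $C_N=12|\mathcal N|/\sqrt\alpha$ and $\theta_N=\alpha/C_N$. We use induction on $k$; the cases $k\le1$ are immediate.

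For $i<j<l$, sum the hypothesis from $i$ to $j-1$, and apply the induction hypothesis to $x_i,\dots,x_j$. This gives
\begin{equation}
|x_j-x_l|\le|x_i-x_l|+\alpha|x_i-x_j|,
\label{eq:lambda_curve}
\end{equation}
which also holds when $j=i$ or $j=l$. Since $\alpha\le1/4$, the triangle inequality then yields
\begin{equation}
|x_j-x_i|\le3|x_l-x_i|,\qquad i\le j\le l .
\label{eq:three}
\end{equation}

Fix $i$ with $x_{i+1}\ne x_i$. By \eqref{eq:three}, the unit vectors $e_j=(x_j-x_i)/|x_j-x_i|$ are defined for all $j>i$. For $i<j<l$,
\[
|x_j-x_l|\ge\langle e_l,x_l-x_j\rangle=|x_l-x_i|-|x_j-x_i|\langle e_j,e_l\rangle,
\]
so \eqref{eq:lambda_curve} gives $\langle e_j,e_l\rangle\ge-\alpha$.

Let $z$ be the point of least norm in the convex hull of the $e_j$. By Carath\'eodory's theorem, $z$ is a convex combination of at most $N+1$ of them. Thus $|z|^2\ge1/(N+1)-\alpha=\alpha$. Minimality gives $\langle e_j,z\rangle\ge|z|^2$ for all $j>i$. Choose $\xi\in\mathcal N$ within $\sqrt\alpha/2$ of $z/|z|$. Then
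\[
\langle\xi,x_j-x_i\rangle\ge\frac{\sqrt\alpha}2|x_j-x_i|\ge\frac{\sqrt\alpha}6|x_{i+1}-x_i|,\qquad j>i .
\]

Now let $\Theta_i=\sum_{\xi\in\mathcal N}\min_{j\ge i}\langle\xi,x_j-x_k\rangle$. Each summand is nondecreasing in $i$, and the last display gives $\Theta_{i+1}-\Theta_i\ge\sqrt\alpha\,|x_{i+1}-x_i|/6$. We have $\Theta_k=0$. By \eqref{eq:lambda_curve} and \eqref{eq:three}, $|x_j-x_k|\le2|x_0-x_k|$ for all $j$, so $\Theta_0\ge-2|\mathcal N|\,|x_0-x_k|$. Summing over $i$ completes the induction.
\end{IEEEproof}

\subsection{Finite Length}
\label{app:length}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:length}]
Theorem~\ref{thm:upper} gives $E(t)\to0$. By compactness, $\dist(W(t),\mathcal W^*)\to0$ and $\nabla f(W(t))\to0$. It follows that $Z(t)\to0$ and $J(t)\to0$ for both flows. Let $N=mn$, and fix $\nu\in(0,1/32]$ with $32\nu^2\le\theta_N$. Let $S$ be any time such that $\|Z\|_F\le\nu$ on $[S,\infty)$.

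In Steps 1--3, we replace $W(t)$, $Z(t)$, $J(t)$, and $S$ by $bW(t/b)$, $Z(t/b)$, $J(t/b)$, and $bS$. In these variables, Lemmas~\ref{lem:feedback} and~\ref{lem:memory} give, on $[S,\infty)$,
\begin{gather}
\|\dot W\|_F\le\|Z\|_F\le2|\dot J|^{1/2},\qquad
\|\dot W+Z\|_F\le\tfrac12\nu^2\|Z\|_F,
\label{eq:small}\\
\langle Z(r),W(r)-W(t')\rangle\ge J(r)+2\dot J(r)-J(t').
\label{eq:future}
\end{gather}
For $S\le s<t$, define
\[
\Sigma(s,t)=\sum_{i\in\mathbb Z}\Bigl(\int_{[s,t]\cap[i,i+1]}|\dot J|\,dr\Bigr)^{1/2}.
\]
This quantity is subadditive over adjacent intervals. By \eqref{eq:small} and Cauchy--Schwarz,
\begin{equation}
\int_s^t\|\dot W\|_F\,dr\le\int_s^t\|Z\|_F\,dr\le2\Sigma(s,t).
\label{eq:Sigma}
\end{equation}

\emph{Step 1: a backward stopping time.}
Given $t>S$, put $u(r)=J(r)-J(t)$ and $A(r)=\int_r^tu$. The function $u$ is nonnegative and nonincreasing on $[S,t]$. Let $s$ be the smallest number in $[S,t]$ such that $A\le4u$ on $[s,t]$, and call it the predecessor of $t$. Since $A(r)\le(t-r)u(r)$, we have $s\le\max\{S,t-4\}$. If $s>S$, continuity gives $A(s)=4u(s)$.

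Write $\rho=\sqrt{u(s)}$. On $[s,t]$ we have $\dot A=-u\le-A/4$, and so $A(r)\le4\rho^2e^{-(r-s)/4}$. If $r\ge s+4$, then $4u(r)\le A(r-4)$. If $r\le s+4$, we use $u(r)\le\rho^2$. In both cases,
\[
u(r)\le\rho^2e^{1-(r-s)/4},\qquad s\le r\le t .
\]
A piece of $[s,t]$ with left endpoint $r$ contributes at most $\sqrt{u(r)}$ to $\Sigma(s,t)$. Therefore
\begin{equation}
\Sigma(s,t)\le\rho\Bigl(1+\sqrt e\sum_{j\ge0}e^{-j/8}\Bigr)\le16\rho .
\label{eq:block}
\end{equation}

\emph{Step 2: comparison with later points.}
Suppose $s>S$, and let $Y=W(t')$ with $t'\ge t$. Since $J(t')\le J(t)$, inequality \eqref{eq:future} gives
\[
\int_s^t\langle Z,W-Y\rangle\,dr\ge A(s)-2u(s)=2\rho^2 .
\]
By \eqref{eq:Sigma} and \eqref{eq:block}, we have $\int_s^t\|Z\|_F\,dr\le32\rho$ and $\|W(r)-Y\|_F\le\|W(t)-Y\|_F+32\rho$ on $[s,t]$. Integrating the derivative of $\|W-Y\|_F^2$ and using \eqref{eq:small}, we obtain
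\begin{align*}
\|W(t)-Y\|_F^2-\|W(s)-Y\|_F^2
&\le-4\rho^2+32\nu^2\rho\bigl(\|W(t)-Y\|_F+32\rho\bigr)\\
&\le-\rho^2+\theta_N\rho\,\|W(t)-Y\|_F .
\end{align*}
The choice $t'=t$ gives
\begin{equation}
\rho\le\|W(s)-W(t)\|_F .
\label{eq:chord}
\end{equation}
For general $t'\ge t$, factoring the difference of squares then gives
\begin{equation}
\|W(t)-Y\|_F\le\|W(s)-Y\|_F+\theta_N\|W(s)-W(t)\|_F .
\label{eq:almost}
\end{equation}

\emph{Step 3: summation.}
Fix $T>S$. Taking predecessors repeatedly produces a finite sequence $S=t_0<t_1<\dots<t_k=T$. By \eqref{eq:almost}, Lemma~\ref{lem:sequence} applies to $W(t_1),\dots,W(t_k)$. On $[t_0,t_1]$ we use $\rho\le\sqrt{J(S)}$, and on the other intervals we use \eqref{eq:chord}. Then \eqref{eq:block} gives
\begin{equation}
\Sigma(S,T)\le16\sqrt{J(S)}+16\,C_N\,b\diam\mathcal L_0,
\label{eq:total}
\end{equation}
uniformly in $T$. In the original variables, \eqref{eq:Sigma} now yields
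\begin{equation}
\int_S^\infty\|\dot W\|_F\,dt\le\frac{32}b\sqrt{J(S)}+32\,C_N\diam\mathcal L_0 .
\label{eq:tail}
\end{equation}
The length on $[0,S]$ is at most $\sqrt d\,S$. Hence $W(t)$ converges, and its limit lies in $\mathcal W^*$.

\emph{Step 4: dependence on $\epsilon$.}
Consider \eqref{eq:momentum} in the original variables, with $\epsilon\le1$. Lemma~\ref{lem:feedback}(iii) gives $\|Z\|_F\le1+H$. Therefore
\[
-\dot H=b\langle Z,h(Z)\rangle\le b(1+H)\|\dot W\|_F .
\]
Since $H\to0$, integration gives $L_\epsilon\ge b^{-1}\log(1+aE(0)/\sqrt\epsilon)$. This proves the first inequality in \eqref{eq:loglaw}.

For the last inequality, take $Y$ in \eqref{eq:memory} to be the minimizer nearest to $W(t)$. Lemma~\ref{lem:feedback}(iii) and $\Phi\le H\le J$ give $\|Z\|_F\le J+\sqrt{2J}$. Hence
\[
\dot J\le-\frac b2J+\frac{b^2}2\dist(W,\mathcal W^*)\bigl(J+\sqrt{2J}\bigr).
\]
By \eqref{eq:time} and compactness of $\mathcal L_0$, the distance tends to zero uniformly in $\epsilon\le1$. For each $b'\in(0,b)$, there is thus a time $t_*$, independent of $\epsilon$, such that $\dot J\le-b'J/2$ whenever $t\ge t_*$ and $J\ge\nu^2/4$.

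The function $J$ is nonincreasing, and $J(0)=\mathcal O(\epsilon^{-1/2})$. Therefore $J\le\nu^2/4$, and hence $\|Z\|_F\le\nu$, from some time $S\le\log(1/\epsilon)/b'+\mathcal O(1)$ onward. By \eqref{eq:tail}, $L_\epsilon\le\sqrt d\,S+\mathcal O(1)$. Letting $\epsilon\to0$ and then $b'\to b$ completes the proof.
\end{IEEEproof}

\subsection{Integral Test}
\label{app:asymptotic}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:asymptotic}]
(i) We use the rescaled variables of Appendix~\ref{app:length}, which do not affect the conclusions. Let $s<t$ be integers with $s\ge S$. Integrate \eqref{eq:future} over $[s,t]$ with $t'=t$. By \eqref{eq:Sigma} and $J(s)-J(t)\le\Sigma(s,t)^2$,
\[
\int_s^t\bigl(J(r)-J(t)\bigr)dr
\le2\bigl(J(s)-J(t)\bigr)+\Bigl(\int_s^t\|Z\|_F\,dr\Bigr)^2\le6\,\Sigma(s,t)^2 .
\]
Let $\delta_j=J(2^j)-J(2^{j+1})$. For large $j$, the choice $s=2^{j-1}$, $t=2^{j+1}$ gives
\[
2^{j-1}\delta_j\le6\,\Sigma(2^{j-1},2^{j+1})^2 .
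\]
The quantity $\Sigma$ is additive over intervals with integer endpoints, so \eqref{eq:total} implies $\sum_j\sqrt{2^j\delta_j}<\infty$. Since $J\to0$,
\[
\sum_{j\ge0}\sqrt{2^jJ(2^j)}\le\sum_{j\ge0}2^{j/2}\sum_{i\ge j}\sqrt{\delta_i}
\le4\sum_{i\ge0}\sqrt{2^i\delta_i}<\infty .
\]
As $J$ is nonincreasing and $\beta E\le J$, both claims about $E$ follow. They imply that $E=\sqrt{tE}\sqrt{E/t}$ is integrable. Jensen's inequality then gives the bound at $\bar W_T$.

(ii) As in the gradient-flow construction of \cite{siegel}, we prescribe a scalar solution and read off the objective. Monotonicity of $\chi$ gives $\sum_j\sqrt{2^j\chi(2^j)}<\infty$. Choose $j_0\ge1$ with $2^{-j_0}\le b/2$. For $\Lambda>0$, set
\[
z(t)=\Lambda\sum_{j\ge j_0}\sqrt{2^{-j}\chi(2^j)}\,e^{-2^{-j}t},\qquad
x(t)=\int_t^\infty h(z(r))\,dr .
\]
The function $z$ is integrable, so $x$ is finite and decreases strictly to zero. Let $g=z/\beta$ for the direct flow and $g=(\dot z+bz)/\beta$ for the momentum-augmented flow. Termwise comparison gives
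\[
\frac{bz}{2\beta}\le g\le\frac{bz}\beta,\qquad 0\le-\dot g\le g,\qquad
-\dot x\ge\frac z{\sqrt{1+z(0)^2}} .
\]
Thus $\dot g/\dot x$ is nonnegative and bounded. The formula $\varphi'(x(t))=g(t)$ therefore defines a nondecreasing Lipschitz function on $(0,x(0)]$ that tends to zero at the origin. Extend it by a constant beyond $x(0)$ and then as an odd function, and set $\varphi(0)=0$.

The objective $f(W)=\varphi(W_{11})+\frac12\sum_{(i,j)\ne(1,1)}W_{ij}^2$ satisfies both assumptions. The flow has the solution with $W_{11}=x$, $Z_{11}=z$, and all other entries zero. For large $j$ and $t\in[2^j,2^{j+1}]$, we have $h(z)\ge z/2$ on $[t,\infty)$. Keeping only the $j$th term of $z$ gives
\[
E(t)=\int_t^\infty g\,h(z)\,dr\ge\frac b{4\beta}\int_t^\infty z^2\,dr
\ge\frac{b\Lambda^2}{8e^4\beta}\,\chi(2^j).
\]
With $\Lambda^2=8e^4\beta/b$, this is at least $\chi(t)$.
\end{IEEEproof}

\end{document}
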